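# Nash Equilibrium Seeking for High-order Agents with Unknown Parameters and Long Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed Nash equilibrium seeking for high-order agents whose dynamics are linear in unknown parameters and whose inputs act after known, arbitrarily long, constant delays. The game is strongly monotone and Lipschitz, the digraph is weight-balanced and strongly connected, and each agent measures its own state. Our protocol needs no excitation condition and no known bound on the parameters or perturbations. Without perturbations, an agent that is undelayed or forward complete obeys an exponential error bound outside at most $d+1$ time intervals, where $d$ is its number of parameters. Their total length can be made arbitrarily close to $(d+1)D$, where $D$ is the delay, and this is optimal in the worst case. With positive delays and bounded disturbances and sensor noise, the problem is solvable for all basis functions with Lipschitz envelope $\ell(R)$ on balls of radius $R$ if and only if $\liminf_{R\to\infty}\ell(R)/\ln R=0$. If this ratio tends to zero, the asymptotic error is at most proportional to the size of small perturbations.

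## I. Introduction

In distributed Nash equilibrium seeking, the players of a noncooperative game must reach an equilibrium while communicating only with their neighbors. Consensus-based gradient play does this for single integrators [1], [2] and for integrator chains [3]. Physical players also have nonlinear dynamics that are only partly known.

Tang and Yi [4] treated agents of the form $y^{(n)}=\theta^\top p(x,t)+u$, with a known basis $p$ and an unknown vector $\theta$. Their main theorem gives bounded trajectories and asymptotic convergence to the equilibrium under an adaptive state feedback. Related work covers unknown control directions [5], globally Lipschitz agents over unbalanced digraphs [6], and semi-global designs for lower-triangular agents [8]. For the model of [4], Huang [7] allows switching networks and rejects bounded disturbances of unknown size with an adaptive sign term.

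In all these results the input acts immediately. A delay removes the option of dominating the uncertainty by fast feedback. Work on games with delays has addressed communication delays [9] and extremum seeking in quadratic games [10]. For a single plant, predictors compensate long input delays when the model is known and forward complete [11], [12], or linear with parameters in a known bounded set [13]. Batch least squares achieves regulation without persistent excitation when the data are exact [14], and has also been used to identify delays [15]. Inexact data and poor excitation, however, can cause drift and recurrent bursts [16]. The classical remedies either use prior bounds or give up exact convergence [17].

This paper strengthens the main theorem of [4] in two ways, under the same game and graph assumptions.

* **Delays and convergence rate.** For unperturbed agents we obtain exponential convergence without excitation. Undelayed agents may have any nonlinear growth, as in [4]. Forward complete agents may have any known delay. The time lost to learning is essentially one delay per parameter, which is optimal in the worst case (Theorem 1 and Proposition 1).
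* **A sharp condition for robustness.** We determine exactly which Lipschitz envelopes of the basis allow boundedness under a delay together with bounded disturbances and sensor noise of unknown size. For envelopes of order $o(\ln R)$, we also bound the asymptotic error. The same controller converges exactly when the perturbations vanish (Theorem 2).

To our knowledge, the second result is new even for a single plant.

Several ingredients are borrowed. The virtual game and the embedded structure come from [2], [4], and the predictor from [11], [12]. Counting rank increases of exact data is the idea behind [14]. We store data as in concurrent learning [18] and select them by the determinant rule for barycentric spanners [19]. Choosing a model by the performance it guarantees goes back to Sokolov [20]. Growth thresholds and determinant estimates appear in the discrete-time theory of feedback limitations [21], [22].

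Section II collects preliminaries and Section III states the problem. Section IV contains the design and proofs, Section V gives examples, and Section VI concludes.

## II. Preliminary

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf e_j$ for the $j$-th unit vector, and $\ln^+=\max\{\ln,0\}$. A digraph with weights $a_{ij}\ge0$ has Laplacian $L$. If it is weight-balanced and strongly connected, the second smallest eigenvalue $\lambda_2$ of $(L+L^\top)/2$ is positive.

A system is *forward complete* if its solutions exist on $[0,\infty)$ for all initial states and all locally bounded measurable inputs.

For a finite family $S$ of vectors, $\operatorname{vol}S$ is the square root of its Gram determinant, and $\operatorname{vol}\emptyset=1$. Hadamard's inequality gives $\operatorname{vol}S\le\prod_{\sigma\in S}\|\sigma\|$. If $S$ is independent and $\zeta=\sum_{\sigma\in S}c_\sigma\sigma$, then replacing $\sigma$ by $\zeta$ multiplies the volume by $|c_\sigma|$.

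Fix $h>0$. Given $P\in\mathbb R^n$ and $b\in\mathbb R$, there is a unique polynomial $\pi$ of degree at most $2n-1$ such that $X=\operatorname{col}(\pi,\dots,\pi^{(n-1)})$ satisfies $X(0)=P$ and $X(h)=b\mathbf e_1$. We call $(\pi,X)$ the *transfer from $P$ to $b$*. It is linear in $(P,b)$ and constant when $P=b\mathbf e_1$. Hence some $c_h\ge1$, depending only on $n$ and $h$, satisfies

$$\|X(s)-y\mathbf e_1\|+|\pi^{(n)}(s)|\le c_h\big(\|P-y\mathbf e_1\|+|b-y|\big)\tag{1}$$

for all $s\in[0,h]$ and $y\in\mathbb R$.

## III. Problem Formulation

Consider $N$ agents

$$\begin{aligned}\dot x_i&=A_ix_i+B_i\big[\theta_i^\top p_i(x_i,t)+u_i(t-D_i)+w_i(t)\big],\\ y_i&=\mathbf e_1^\top x_i,\qquad \xi_i=x_i+v_i .\end{aligned}\tag{2}$$

Here $x_i\in\mathbb R^{n_i}$, $A_i$ is the upper shift matrix, and $B_i=\mathbf e_{n_i}$. The vector $\theta_i\in\mathbb R^{d_i}$, $d_i\ge1$, is unknown. Agent $i$ measures $\xi_i$. It knows $p_i$, the delay $D_i\ge0$, and its bounded measurable input history on $[-D_i,0)$.

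The disturbance $w_i$ is measurable and the sensor noise $v_i$ is continuous. Their size

$$W_i=\sup_{t\ge0}\max\{|w_i(t)|,\|v_i(t)\|\}$$

is finite but unknown.

Agent $i$ has a cost $J_i(y_i,y_{-i})$. A profile $y^*$ is a Nash equilibrium if each $y_i^*$ minimizes $J_i(\cdot,y_{-i}^*)$. Let $F=\operatorname{col}(\nabla_1J_1,\dots,\nabla_NJ_N)$.

**Assumption 1.** Each $J_i$ is continuously differentiable and convex in $y_i$. The map $F$ is $\underline l$-strongly monotone and $\bar l$-Lipschitz.

**Assumption 2.** The communication digraph is weight-balanced and strongly connected.

**Assumption 3.** Each $p_i$ is measurable in $t$ and locally Lipschitz in $x_i$, locally uniformly in $t$. It is bounded on bounded sets of $x_i$, uniformly in $t\ge0$.

By Assumption 1, the equilibrium $y^*$ is the unique zero of $F$.

**Problem 1.** Find a distributed protocol, independent of the $\theta_i$ and $W_i$, such that for all parameters, initial data and bounded perturbations:

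1. the states, inputs and stored controller variables are bounded on $[0,\infty)$;
2. $y_i(t)\to y_i^*$ for all $i$ when the perturbations are zero.

**Remark 1.** The problem of [4] is the case $D_i=W_i=0$. Our negative results concern all *causal protocols*. These are deterministic rules, possibly centralized, that determine the inputs at time $t$ from the measurements up to time $t$ and give a unique closed-loop solution.

**Definition 1.** A nondecreasing function $\ell:[0,\infty)\to[1,\infty)$ is an *envelope* of $p$ if, for all $t$ and $R$, we have $\|p(0,t)\|\le\ell(0)$ and $p(\cdot,t)$ is $\ell(R)$-Lipschitz on $\{\|x\|\le R\}$.

In that case $\|p(x,t)\|\le\ell(R)(1+\|x\|)$ on this ball.

## IV. Main Result

### A. Embedded Design

As in [4], agent $i$ keeps an estimate $\mathbf z^i\in\mathbb R^N$ of the equilibrium and runs

$$\dot{\mathbf z}^i=-\kappa\Phi_i(\mathbf z),\qquad \Phi_i(\mathbf z)=\alpha\sum_{j}a_{ij}(\mathbf z^i-\mathbf z^j)+\mathbf e_i\nabla_iJ_i(\mathbf z^i).\tag{3}$$

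We fix any $\kappa>0$ and $\alpha>(\bar l^2/\underline l+\bar l)/\lambda_2$. Put $\Phi=\operatorname{col}(\Phi_i)$ and $\tilde{\mathbf z}=\mathbf z-\mathbf 1\otimes y^*$.

**Lemma 1** ([4, Lemma 1 and its proof]). Under Assumptions 1 and 2, there is $\gamma>0$ with $\tilde{\mathbf z}^\top\Phi(\mathbf z)\ge\gamma\|\tilde{\mathbf z}\|^2$ for all $\mathbf z$. Hence $\|\tilde{\mathbf z}(t)\|\le e^{-\gamma\kappa t}\|\tilde{\mathbf z}(0)\|$.

That lemma also assumes that $\operatorname{col}(\nabla_iJ_i(\mathbf z^i))$ is Lipschitz. This holds with constant $\bar l$ because each $\nabla_iJ_i$ is $\bar l$-Lipschitz.

The rest of the design is local, so we drop the index $i$ and write $y^*$ for $y_i^*$. Choose $h>0$ such that $H=D/h$ is an integer, and set

$$t_k=kh,\qquad z_k=\mathbf z^i_i(t_k),\qquad T=D+h,\qquad m=n+d.$$

Choose also a nondecreasing $\ell\ge1$ and a continuous $g$ with $g(s)\ge1+s$. These two functions are arbitrary until Section IV-C.

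**Data.** For $t\in[t_j,t_{j+1}]$, let $\mu_j=\ell\big(2\max_{[t_j,t_{j+1}]}\|\xi\|\big)$ and

$$\varphi_j(t)=\frac1{\mu_j}\int_{t_j}^tp(\xi(s),s)\,ds,$$

$$\psi_j(t)=\frac1{\mu_j}\Big(\xi(t)-\xi(t_j)-\int_{t_j}^t[A\xi(s)+Bu(s-D)]\,ds\Big).$$

The pairs $(\varphi_j(t),\psi_j(t))$ form a compact set $Z_j\subset\mathbb R^m$, available at time $t_{j+1}$. The residual of a candidate parameter $\vartheta$ on a datum $\zeta=(\varphi,\psi)$ is

$$r(\vartheta,\zeta)=\|\psi-B\vartheta^\top\varphi\|.$$

It is a seminorm in $\zeta$.

**Stack.** Let $S_0=\emptyset$. At time $t_{k+1}$, select from $S_k\cup Z_k$ a basis $S'$ of its span with maximal volume. Set $S_{k+1}=S'$ if $|S'|>|S_k|$ or $\operatorname{vol}S'>2\operatorname{vol}S_k$. Otherwise set $S_{k+1}=S_k$.

Thus $S_k$ holds at most $m$ vectors and spans all data collected up to $t_k$. Write $V_k=\operatorname{vol}S_k$ and $r_k(\vartheta)=\max_{\zeta\in S_k}r(\vartheta,\zeta)$, with $r_k=0$ for an empty stack.

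**Estimate.** Let $\omega_0=0$ and $\hat\theta_0=0$. Both are held while the stack is unchanged. When it changes, set

$$\begin{aligned}\omega_k&=\max\{\omega_{k-1},\min_\vartheta r_k(\vartheta)\},\\ \hat\theta_k&\in\arg\min_\vartheta\ g(\|\vartheta\|)\max\{\omega_k,r_k(\vartheta)\},\end{aligned}\tag{4}$$

taking a minimizer of least norm. The first minimum is attained because it is a distance to a subspace. If $\omega_k=0$, the minimizers in the second line are the zeros of $r_k$. If $\omega_k>0$, the objective is continuous and coercive. So (4) is well defined.

**Control.** At time $t_k$, solve the model

$$\dot{\hat x}_k=A\hat x_k+B\big[\hat\theta_k^\top p(\hat x_k,t)+u(t-D)\big],\qquad \hat x_k(t_k)=\xi(t_k)\tag{5}$$

on $[t_k,t_k+D]$. This uses only past inputs. Let $P_k=\hat x_k(t_k+D)$, or $P_k=0$ if the solution escapes. Let $(\pi_k,X_k)$ be the transfer from $P_k$ to $z_k$, and apply

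$$u(t_k+s)=\pi_k^{(n)}(s)-\hat\theta_k^\top p\big(X_k(s),t_k+D+s\big),\qquad 0\le s<h.\tag{6}$$

This input acts on $I_k=[t_{k+H},t_{k+H+1}]$, the last part of the *window* $\Omega_k=[t_k,t_{k+H+1}]$. Unless it has escaped, the solution of (5) follows $X_k$ on $I_k$, so that

$$\hat x_k(t_{k+H+1})=z_k\mathbf e_1.\tag{7}$$

An undelayed agent need not be forward complete. It may replace (6) by the following law with nonlinear damping [23], where $t=t_k+s$:

$$u(t)=\pi_k^{(n)}(s)-\hat\theta_k^\top p(\xi,t)-\big(1+\|p(\xi,t)\|^2\big)B^\top\big(\xi-X_k(s)\big).\tag{8}$$

Call window $k$ *regular* if $|S_{k+H+1}|=|S_k|$. On such a window, a model can fit the new data much worse than the stack only if the volume grows.

**Lemma 2.** If window $k$ is regular, then

$$r(\vartheta,\zeta)\le\Lambda_kr_k(\vartheta)\quad\text{for all }\vartheta\text{ and all }\zeta\in Z_k\cup\dots\cup Z_{k+H},$$

where $\Lambda_k=(2m)^{H+1}V_{k+H+1}/V_k$. If $S_k=\dots=S_{k+H+1}$, one may take $\Lambda_k=2m$.

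*Proof.* Let $k\le j\le k+H$. Each $\zeta\in S_j\cup Z_j$ can be written as $\sum_{\sigma\in S_j}c_\sigma\sigma$. Exchanging $\sigma$ for $\zeta$ gives $|c_\sigma|V_j\le\operatorname{vol}S'\le2V_{j+1}$. Therefore

$$r(\vartheta,\zeta)\le2m\,(V_{j+1}/V_j)\,r_j(\vartheta).$$

This proves the second claim. Since $S_{j+1}\subset S_j\cup Z_j$, the same bound holds for $r_{j+1}(\vartheta)$. Iterating and using $V_{j+1}\ge V_j$ proves the first. ∎

**Lemma 3.** Suppose that $W=0$ or that $\ell$ is an envelope of $p$. Put

$$\bar W=\big(2+2h+h\|\theta\|\ell(2W)\big)W.$$

Then every datum satisfies $r(\theta,\zeta)\le\bar W$, and

$$g(\|\hat\theta_k\|)\max\{\omega_k,r_k(\hat\theta_k)\}\le g(\|\theta\|)\bar W.\tag{9}$$

Moreover, the sequence $\hat\theta_k$ is bounded.

*Proof.* By (2), the vector $\mu_j(\psi_j(t)-B\theta^\top\varphi_j(t))$ equals

$$v(t)-v(t_j)+\int_{t_j}^t\Big(-Av+Bw+B\theta^\top[p(x,s)-p(\xi,s)]\Big)ds.$$

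It vanishes if $W=0$. Otherwise, use $\|A\|\le1$, $\mu_j\ge1$ and

$$\ell(\|\xi\|+W)\le\max\{\ell(2\|\xi\|),\ell(2W)\}\le\mu_j\ell(2W)$$

to obtain the first claim. It follows that $r_k(\theta)\le\bar W$ and $\omega_k\le\bar W$. Comparing $\hat\theta_k$ with $\theta$ in (4) gives (9).

If some $\omega_k$ is positive, then (9) bounds all later estimates, because $\omega_k$ is nondecreasing. Otherwise $\hat\theta_k$ is always the least-norm zero of $r_k$. This depends only on $\operatorname{span}S_k$, which changes at most $m$ times. ∎

### B. Solvability Analysis

We begin with unperturbed agents.

**Theorem 1.** Suppose Assumptions 1–3 hold and the generator is (3). Consider an agent with $W=0$ that either is forward complete and uses (6), or has $D=0$ and uses (8). Then its state, input and stored variables are bounded. Outside a union of at most $d+1$ intervals of length $D+2h$,

$$\|x(t)-y^*\mathbf e_1\|\le2c_h\|\tilde{\mathbf z}(0)\|\,e^{-\gamma\kappa(t-D-2h)}.\tag{10}$$

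In particular, $y(t)\to y^*$ exponentially. For every $\epsilon>0$, the set $\{t:|y(t)-y^*|>\epsilon\}$ has measure at most

$$(d+1)(D+2h)+\frac1{\gamma\kappa}\ln^+\frac{2c_h\|\tilde{\mathbf z}(0)\|}{\epsilon}.\tag{11}$$

*Proof.* Under (6), the input is bounded on each step, so forward completeness gives a global solution. Under (8), the error $\eta(t)=x(t)-X_k(t-t_k)$ satisfies

$$\dot\eta=A\eta+B\big[(\theta-\hat\theta_k)^\top p-(1+\|p\|^2)\eta_n\big],\qquad\eta(t_k)=0.\tag{12}$$

Hence $|\eta_n|\le\|\theta-\hat\theta_k\|/2$. The other components are iterated integrals of $\eta_n$, so the solution is again global.

All data lie in the $d$-dimensional subspace $\{\psi=B\theta^\top\varphi\}$. Therefore $|S_k|$ increases at most $d$ times. Also, $r_k(\hat\theta_k)=0$ by (9).

Let window $k$ be regular. By Lemma 2, $\hat\theta_k$ has zero residual on $Z_k,\dots,Z_{k+H}$. This means that

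$$(\theta-\hat\theta_k)^\top p(x(t),t)=0\quad\text{almost everywhere on }\Omega_k.$$

Under (6), $x$ then solves (5) on $\Omega_k$, so $\hat x_k=x$ by uniqueness. Under (8), equation (12) gives $\eta=0$. In both cases $x$ follows $X_k$ on $I_k$ and ends at $z_k\mathbf e_1$.

If windows $k-1$ and $k$ are both regular, then $P_k=z_{k-1}\mathbf e_1$. By (1),

$$\|x(t)-y^*\mathbf e_1\|\le c_h\delta_k\ \text{ on }I_k,\qquad\delta_k:=|z_{k-1}-y^*|+|z_k-y^*|.\tag{13}$$

Since $t_{k-1}\ge t-D-2h$ on $I_k$, Lemma 1 gives (10).

An increase $|S_{j+1}|>|S_j|$ affects only the windows $j-H,\dots,j$. It therefore excludes only $I_{j-H},\dots,I_{j+1}$, whose union lies in $[t_j,t_j+D+2h]$. We also exclude $[0,D+2h]$. This gives the stated intervals, and (11) follows.

Only finitely many steps are excluded. On the others, $X_k$ and $\pi_k^{(n)}$ are uniformly bounded by (1). Lemma 3 and Assumption 3 then bound $u$, and hence also the data. ∎

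**Remark 2.** With $D_i=0$, Theorem 1 covers the agents of [4, Theorem 1] and adds a rate. The price is a controller with discrete updates. The bounds (10) and (11) do not depend on $\theta$, $p$ or $x(0)$. The positions of the excluded intervals, and the errors within them, do.

Taking $h$ small and then $\kappa$ large brings (11) arbitrarily close to $(d+1)D$. The next result shows that this value is optimal and that forward completeness cannot be dropped.

**Proposition 1.** Let $D>0$ and $W=0$.

(a) For all $n$ and $d$, there is a smooth bounded basis $p(t)$ with the following property. For every causal protocol and all $\epsilon,\beta>0$, some parameter and initial data give $|y-y^*|>\epsilon$ on a set of measure at least $(d+1)D-\beta$.

(b) If $p$ is time-invariant and the agent is not forward complete, some initial data lead to finite escape under every protocol.

*Proof.* (a) For $1\le j\le d$, let $p_j$ be smooth, positive on $(2jD,(2j+1)D)$, and zero elsewhere. Take zero input history and $x(0)=(y^*+2\epsilon)\mathbf e_1$. The error is then $2\epsilon$ on $[0,D]$.

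Suppose $\theta_1,\dots,\theta_{j-1}$ have been chosen. The measurements up to $2jD$ do not depend on the remaining parameters. Hence neither does the input acting before $(2j+1)D$. On $(2jD,(2j+1)D]$, the output is thus a fixed continuous function plus $\theta_j$ times the $n$-fold integral of $p_j$, which is positive. A large $\theta_j$ makes the error exceed $\epsilon$ there, except on a set of measure at most $\beta/d$. Induction on $j$ proves (a).

(b) Take a solution that escapes under a bounded input, and restart it less than $D$ before its escape time. Use the corresponding piece of input as the initial history. Escape then occurs before the protocol can act. ∎

### C. Robustness Analysis

With perturbations, forward completeness is no longer enough. The deciding condition on the envelope is

$$\liminf_{R\to\infty}\frac{\ell(R)}{\ln R}=0.\tag{14}$$

Under (14), choose an unbounded set $\mathcal R\subset[2,\infty)$ along which $\varepsilon(R):=\ell(2R)/\ln R$ tends to zero. If $\ell(R)=o(\ln R)$, take $\mathcal R=[2,\infty)$. We use the envelope $\ell$ in the design, together with

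$$g(s)=1+s+\sup_{R\in\mathcal R}R^{\,sT\varepsilon(R)-\sqrt{\varepsilon(R)}}.\tag{15}$$

For each real $s$, the exponent is negative for large $R\in\mathcal R$, so the supremum is finite. It is convex in $s$ and therefore continuous.

Below, $o(1)$ refers to $R\to\infty$ in $\mathcal R$. Since $R^{sT\varepsilon(R)}=e^{sT\ell(2R)}$, we have

$$\Gamma(R):=\ell(2R)\sup_{s\ge0}\frac{e^{sT\ell(2R)}}{g(s)}\le\ell(2R)R^{\sqrt{\varepsilon(R)}}=R^{o(1)}.\tag{16}$$

Thus the weight $g$ in (4) accounts for how much a model amplifies its own residual during prediction.

**Theorem 2.** Suppose Assumptions 1–3 hold.

(a) If every $p_i$ has an envelope $\ell_i$ satisfying (14), then (3)–(6) with (15) solves Problem 1 for any delays $D_i\ge0$. Each parameter estimate changes only finitely many times.

(b) If moreover $\ell_i(R)=o(\ln R)$, then

$$\limsup_{t\to\infty}\|x_i(t)-y_i^*\mathbf e_1\|\le K_i(W_i)\,W_i.$$

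The nondecreasing function $K_i$ depends only on $\|\theta_i\|$, $|y_i^*|$ and the design. It is constant if $\ell_i$ is constant.

(c) Let $D>0$, and let $\ell\ge1$ be nondecreasing and violate (14). For all $n$ and $d$, there is a time-invariant basis with envelope $\ell$ for which the agent is forward complete and the following holds. For every $W>0$ there is a $\theta$ such that, under any causal protocol and from any initial data, some disturbance with $|w|\le W$ makes $x$ unbounded. This holds even if $v=0$ and $\theta$ is known.

Consequently, for positive delays, Problem 1 is solvable for all bases with envelopes $\ell_1,\dots,\ell_N$ if and only if each $\ell_i$ satisfies (14).

The proof of (a) and (b) rests on a prediction estimate.

**Lemma 4.** In the setting of (a), let $R\in\mathcal R$ and $c_0=(H+1)e^Tg(\|\theta\|)$. Suppose that window $k$ is regular, that $\|\xi\|\le R$ on $\Omega_k$, and that

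$$c_0\Gamma(R)\Lambda_k\bar W\le E<R.$$

Then $\|\xi-\hat x_k\|\le E$ on $\Omega_k$. If window $k-1$ satisfies the same hypotheses, then

$$\max_{I_k}\|\xi-y^*\mathbf e_1\|,\quad\max_{[0,h]}\|X_k-y^*\mathbf e_1\|,\quad\max_{[0,h]}|\pi_k^{(n)}|$$

are all at most $c_h(3E+\delta_k)$, with $\delta_k$ as in (13).

*Proof.* By Lemma 2, $\xi$ satisfies the integral form of (5) on $\Omega_k$ up to an error of norm at most $(H+1)\ell(2R)\Lambda_kr_k(\hat\theta_k)$. While $\|\hat x_k\|\le2R$, Gronwall's inequality, (16) and (9) give

$$\begin{aligned}\|\xi-\hat x_k\|&\le(H+1)\ell(2R)\Lambda_kr_k(\hat\theta_k)\,e^{T+T\|\hat\theta_k\|\ell(2R)}\\&\le(H+1)e^T\Gamma(R)\Lambda_k\,g(\|\hat\theta_k\|)\,r_k(\hat\theta_k)\le E.\end{aligned}$$

Since $E<R$, the norm of $\hat x_k$ never reaches $2R$. The estimate therefore holds on all of $\Omega_k$.

For the second claim, compare both predictions with $\xi$ at time $t_{k+H}$. By (7), $\|P_k-z_{k-1}\mathbf e_1\|\le2E$. Then (1) bounds the last two quantities by $c_h(2E+\delta_k)$, and the first exceeds this by at most $E$. ∎

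*Proof of Theorem 2(a).* We show that the trajectory needs many steps to become large, and that each such step forces a large increase of the volume.

*Step 1: Slow growth.* Consider $\dot x=Ax+B[\vartheta^\top p(x,t)+a(t)]$ with $\|\vartheta\|\le\varrho$. Suppose its initial state and the input $a$ are bounded by some $Y\ge1$. While $\|x\|\le2R$, Gronwall's inequality gives, over a time span $T$,

$$1+\|x\|\le(2+T)\,e^{T+T\varrho\ell(2R)}\,Y=R^{o(1)}Y.\tag{17}$$

If the right side is at most $R$, the solution stays in the ball throughout this span. For fixed $\varrho$ and $Y$, this is the case for large $R\in\mathcal R$. Hence the plant and all models are forward complete, and the closed loop exists on $[0,\infty)$. In particular, Theorem 1 gives requirement 2 of Problem 1.

Fix a closed-loop trajectory. By Lemma 3, we can choose $\varrho$ bounding $\|\theta\|$ and all $\|\hat\theta_k\|$. Define

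$$Y_k=\max\Big\{1,\ \sup_{0\le t\le t_k}\|\xi(t)\|,\ \sup_{-D\le t<t_k}|u(t)|\Big\}.$$

Starting from $Y_k$, we bound four quantities in turn:

* $P_k$, by (17);
* $X_k$ and $\pi_k^{(n)}$, by (1) and the boundedness of $z_k$;
* the new input, by
$$|u(t_k+s)|\le|\pi_k^{(n)}(s)|+\varrho\,\ell(2R)\big(1+\|X_k(s)\|\big);\tag{18}$$
* $x$ and $\xi$ on $[t_k,t_{k+1}]$, by (17) and $W<\infty$.

Each bound multiplies the preceding one by a factor $R^{o(1)}\ge1$ that is independent of $k$. All are valid as long as the result is at most $R$. So there is $G=G(R)=R^{o(1)}$, with $G\ge2$, such that for all $k$,

$$GY_k\le R\quad\Longrightarrow\quad Y_{k+1}\le GY_k.\tag{19}$$

*Step 2: Counting records.* Choose $k_0$ such that $|S_k|$ is constant for $k\ge k_0$. From then on, all windows are regular and $V_k$ is nondecreasing.

Suppose that $Y_k\to\infty$. Take $R\in\mathcal R$ with $\sqrt R>Y_{k_0+H+1}$, and let $\bar k$ be the last index with $Y_{\bar k}\le R$. By (19), $Y_{\bar k}>R/G$. Moreover, $Y_{k+1}\le GY_k$ for every $k<\bar k$. This follows from (19) when $GY_k\le R$, and from $Y_{k+1}\le R$ otherwise.

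Call $k<\bar k$ a *record* if $Y_{k+1}>\max\{Y_k,\sqrt R\}$. Every record satisfies $k\ge k_0+H+1$. The quantity $\max\{Y_k,\sqrt R\}$ changes only at records, and then by a factor of at most $G$. The number of records is therefore at least

$$\frac{\ln R}{2\ln G}-1,$$

which tends to infinity with $R$.

*Step 3: Each record increases the volume.* We claim that, for large $R$, every record $k\le\bar k-H-1$ satisfies

$$V_{k+H+1}\ge R^{1/4}\,V_{k-H-1}.\tag{20}$$

Suppose not. Then every window $j$ with $k-H-1\le j\le k$ has $\Lambda_j\le(2m)^{H+1}R^{1/4}$. These windows lie in $[0,t_{\bar k}]$, where $\|\xi\|\le R$. So Lemma 4 applies to all of them with $E=R^{1/4+o(1)}$, uniformly in $k$.

Windows $k-H-1$ and $k-H$ give $\|\xi\|\le R^{1/4+o(1)}$ on $I_{k-H}=[t_k,t_{k+1}]$. Windows $k-1$ and $k$, together with (18), give $|u|\le R^{1/4+o(1)}$ on $[t_k,t_{k+1})$. Both bounds are below $\sqrt R$ for large $R$. This contradicts the definition of a record and proves (20).

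*Step 4: Conclusion.* Discard the at most $H$ records above $\bar k-H-1$. For large $R$, we can select $4m+1$ of the remaining records, spaced at least $2H+2$ apart. Multiplying their inequalities (20) gives

$$V_{\bar k}\ge V_{k_0}R^{m+1/4}.$$

On the other hand, all data up to $t_{\bar k}$ satisfy $\|\varphi\|\le h(1+R)$ and $\|\psi\|\le(2+2h)R$. Hadamard's inequality gives $V_{\bar k}\le((2+4h)R)^m$. For large $R$, these two bounds are incompatible.

Hence $\xi$, $x$ and $u$ are bounded. So are the data and, by (17), the predictions. Every change of the stack after $k_0$ at least doubles the bounded quantity $V_k$. There are therefore only finitely many changes. ∎

*Proof of Theorem 2(b).* Put

$$e_\infty=\limsup_{t\to\infty}\|\xi(t)-y^*\mathbf e_1\|,\qquad R=e_\infty+|y^*|+2.$$

For large $k$, we have $\|\xi\|\le R$ on $\Omega_k$ and may take $\Lambda_k=2m$. Let $E=2mc_0\Gamma(R)\bar W$. If $E<R$, then Lemma 4 and $\delta_k\to0$ give $e_\infty\le3c_hE$. If $E\ge R$, the same inequality holds because $e_\infty\le R$. Thus

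$$e_\infty\le6mc_hc_0\,\Gamma\big(e_\infty+|y^*|+2\big)\,\bar W.\tag{21}$$

By (16), $\Gamma(R)/\sqrt R$ is bounded on $[2,\infty)$. Hence $e_\infty\le c\bar W\sqrt{e_\infty+|y^*|+2}$, where $c$ depends only on $\|\theta\|$ and the design. Solving this inequality yields

$$e_\infty\le c^2\bar W^2+c\bar W\sqrt{|y^*|+2}.$$

The claim follows from $\|x-\xi\|\le W$ and the formula for $\bar W$. If $\ell$ is constant, then $\Gamma$ is constant and $\bar W$ is proportional to $W$, so (21) gives a constant $K$. ∎

*Proof of Theorem 2(c).* Since (14) fails, there is $c>0$ with $c\ln(e+R)\le\ell(R)$ for all $R\ge0$. Let the first basis function be

$$f(x_n)=c\int_0^{x_n}\ln(e+|s|)\,ds,$$

and let the others be zero. This basis has envelope $\ell$. The agent is forward complete because $\int^\infty ds/(s\ln s)=\infty$. Denote the first parameter by $\theta>0$.

On the segment between two distinct reals $a$ and $b$, at least one third of the points satisfy $|s|\ge|a|/2$. Also, $\ln(e+|a|/2)\ge\frac12\ln(e+|a|)$. Therefore

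$$\frac{f(b)-f(a)}{b-a}\ge\frac c6\ln(e+|a|).\tag{22}$$

Let $s_j=jD/2$. We choose a constant value $w^j\in\{0,W\}$ of the disturbance on each $[s_j,s_{j+1})$ by induction. Suppose $w$ has been fixed on $[0,s_j)$. This determines the input acting on $[0,s_{j+2})$, so all four choices of $(w^j,w^{j+1})$ face the same input. Let $q_j$ be the distance between the two possible values of $x_n(s_{j+1})$.

Continue both alternatives with $w^{j+1}=0$. Since $f$ is increasing, they stay at least $q_j$ apart on $[s_{j+1},s_{j+2}]$. Hence one of them, denoted by $\chi$, satisfies $|\chi|\ge q_j/2$ on a subset of measure at least $D/8$ of the second half of this interval. Fix $w^j$ to be the corresponding choice.

Now change $w^{j+1}$ from $0$ to $W$. By (22), the resulting deviation $q\ge0$ from $\chi$ satisfies

$$\dot q\ge\frac{\theta c}{6}\ln(e+|\chi|)\,q+W,\qquad q(s_{j+1})=0.$$

At the midpoint of the interval, $q\ge WD/4$. Integrating over the second half gives

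$$q_{j+1}\ge\frac{WD}4\Big(e+\frac{q_j}2\Big)^{\theta cD/48}.$$

For large $\theta$, depending only on $W$, $D$ and $c$, the right side is at least $q_j+1$ for every $q_j\ge0$. Thus $q_j\to\infty$.

The actual trajectory is one of the two that define $q_j$. Suppose it satisfied $|x_n|\le M$ for all time. On $[s_j,s_{j+1}]$, the distance between the two would then obey

$$\dot q\le\theta c\,q\ln(e+M+q)+W,\qquad q(s_j)=0.$$

The comparison equation has no finite escape, so $q_j$ would be bounded independently of $j$. This contradiction shows that $x_n$ is unbounded. ∎

**Remark 3.** Part (b) excludes recurrent bursts above the level $K(W)W$. The order $W$ cannot be improved when $D>0$. Indeed, let $p=0$. The choices $w=\pm W$ on $[jD,(j+1)D)$ face the same input and produce final outputs that are $2WD^n/n!$ apart. Some disturbance therefore forces $\limsup|y-y^*|\ge WD^n/n!$. In particular, the exact rejection in [7] is impossible with a delay.

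**Remark 4.** Parts (a) and (b) use the generator only through its boundedness and $z_k\to y^*$. It can be replaced by any other convergent generator, such as the one for jointly strongly connected switching digraphs in [7, Theorem 2].

### D. Real-time Gradient Extension

Suppose now that agent $i$ can evaluate its partial gradient only at its actual output, as in [4, Theorem 2]. We also allow bounded communication delays.

Divide time into synchronized rounds of length $T_c$, larger than every communication delay and every $D_i+2h_i$. At the start of round $\nu$, agent $i$ broadcasts $\mathbf z^i[\nu]$. It uses the target $z_k=\mathbf z_i^i[\nu]$ for all $t_k$ in that round. Let $y_i[\nu]$ be its output at the end of the first window that starts in the round. This window ends within the round. Replace (3) by

$$\mathbf z^i[\nu+1]=\mathbf z^i[\nu]-\tau\Big(\alpha\sum_ja_{ij}(\mathbf z^i[\nu]-\mathbf z^j[\nu])+\mathbf e_i\nabla_iJ_i\big(y_i[\nu],\mathbf z^i_{-i}[\nu]\big)\Big).\tag{23}$$

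**Theorem 3.** Suppose Assumptions 1–3 hold and every agent is as in Theorem 1. Let $0<\tau<2\gamma/(\alpha\|L\|+\bar l)^2$. Then, with (23), all states, inputs and stored variables are bounded, and $y_i(t)\to y_i^*$ exponentially.

*Proof.* In the proof of Theorem 1, global existence and the bound on the number of rank increases hold for arbitrary targets. Hence all sufficiently late windows are regular, and $y_i[\nu]=\mathbf z_i^i[\nu]$ for all large $\nu$. From then on, (23) reads $\mathbf z[\nu+1]=\mathbf z[\nu]-\tau\Phi(\mathbf z[\nu])$.

The map $\Phi$ vanishes at the equilibrium and is $(\alpha\|L\|+\bar l)$-Lipschitz. By Lemma 1, each such step multiplies $\|\tilde{\mathbf z}\|^2$ by at most

$$1-2\tau\gamma+\tau^2(\alpha\|L\|+\bar l)^2<1.$$

The targets thus converge exponentially. Now (13) and the boundedness argument of Theorem 1 apply. ∎

### E. Parameter Convergence

For exact data, the estimator has the finite-time identification property known from [14]. Excitation on one interval replaces the persistent excitation in [4, Theorem 3].

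**Corollary 1.** In the setting of Theorem 1, $\hat\theta_k$ changes at most $d$ times. If $\int_0^{t}p(x(s),s)p(x(s),s)^\top ds$ is positive definite, then $\hat\theta_k=\theta$ whenever $t_k\ge t$.

*Proof.* Let $U_k$ be the span of the vectors $\varphi$ collected up to $t_k$. The zeros of $r_k$ form the set $\theta+U_k^\perp$, so $\hat\theta_k$ is the orthogonal projection of $\theta$ onto $U_k$. This subspace grows at most $d$ times. A vector orthogonal to $U_k$ is orthogonal to $p(x(s),s)$ for almost all $s\le t_k$. Under the stated condition it must be zero. ∎

## V. Examples

The following examples are analytical. The first two add delays to models from [4].

*Example 1.* An inventory with production lead time $D$ satisfies

$$\dot y=-\theta_1y-\theta_2+u(t-D)+w.$$

Here $\theta_1$ is the deterioration rate, $\theta_2$ is the mean demand, and $w$ is a demand fluctuation. The basis $\operatorname{col}(-y,-1)$ has the envelope $\ell=1$. Without perturbations, (10) holds outside at most three intervals of length $D+2h$. With demand fluctuations and measurement errors, the asymptotic error is at most $KW$ for a constant $K$.

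*Example 2.* Consider the Van der Pol agent

$$\ddot y=-ay+b(1-y^2)\dot y+u(t-D),$$

with unknown $a,b>0$. The energy $(ay^2+\dot y^2)/2$ has derivative at most $b\dot y^2+\dot y\,u(t-D)$, so the agent is forward complete. Theorems 1 and 3 apply for every $D$. Its basis violates (14), and Theorem 2 does not decide the robustness of this particular plant.

*Example 3.* Let $D>0$, $a\ge0$ and

$$\dot y=\theta\int_0^y\ln^a(e+|s|)\,ds+u(t-D)+w.$$

* For $a<1$, Theorem 2(a) and (b) apply.
* For $a=1$, Theorem 1 solves the unperturbed problem for every $\theta$, but Problem 1 is unsolvable by the proof of Theorem 2(c).
* For $a>1$ and $\theta>0$, the agent is not forward complete. By Proposition 1(b), even the unperturbed problem is unsolvable.

## VI. Conclusions

We have extended the adaptive Nash equilibrium seeking theorem of Tang and Yi to forward complete agents with known input delays of any length. For unperturbed agents, convergence is exponential without excitation, and the worst-case time lost is essentially $(d+1)D$. With positive delays and bounded perturbations, condition (14) characterizes the envelopes for which the problem is always solvable.

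The design assumes full state measurement and exact solution of its prediction and optimization steps. Under perturbations, we prove boundedness and, for sublogarithmic envelopes, an asymptotic error bound, but no uniform bound on the transient. Unknown delays and numerically approximate predictors remain to be studied.

## References

[1] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, no. 9, 2017.

[2] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Trans. Autom. Control*, vol. 64, no. 3, 2019.

[3] A. Romano and L. Pavel, "Dynamic NE seeking for multi-integrator networked agents with disturbance rejection," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 1, 2020.

[4] Y. Tang and P. Yi, "Nash equilibrium seeking for high-order multi-agent systems with unknown dynamics," arXiv:2101.02883, 2021.

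[5] M. Ye, S. Xu, and J. Yin, "Distributed Nash equilibrium seeking for games in systems with unknown control directions," arXiv:2009.12748, 2020.

[6] Z. Deng and J. Luo, "Distributed Nash equilibrium seeking for noncooperative games of high-order nonlinear multi-agent systems over weight-unbalanced digraphs," arXiv:2112.08744, 2021.

[7] J. Huang, "Distributed Nash equilibrium seeking for a class of uncertain nonlinear systems subject to bounded disturbances," arXiv:2411.01187, 2024.

[8] W. Li and Y. Tang, "Dynamic Nash equilibrium seeking for a class of nonlinear uncertain multi-agent systems," arXiv:2511.01002, 2025.

[9] X. Ai, "Distributed Nash equilibrium seeking for networked games of multiple high-order systems with disturbance rejection and communication delay," *Nonlinear Dynamics*, 2020.

[10] T. R. Oliveira, V. H. P. Rodrigues, M. Krstic, and T. Başar, "Nash equilibrium seeking in quadratic noncooperative games under two delayed information-sharing schemes," *J. Optim. Theory Appl.*, vol. 191, 2021.

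[11] M. Krstic, "Input delay compensation for forward complete and strict-feedforward nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, no. 2, 2010.

[12] I. Karafyllis and M. Krstic, "Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold," *IEEE Trans. Autom. Control*, vol. 57, no. 5, 2012.

[13] D. Bresch-Pietri and M. Krstic, "Adaptive trajectory tracking despite unknown input delay and plant parameters," *Automatica*, vol. 45, no. 9, 2009.

[14] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least squares," *IEEE Trans. Autom. Control*, vol. 65, no. 7, 2020.

[15] J. Wang and M. Diagne, "Delay-adaptive boundary control of coupled hyperbolic PDE–ODE cascade systems," *IEEE Trans. Autom. Control*, 2024.

[16] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, no. 3, 1985.

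[17] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice-Hall, 1995.

[18] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE Conf. Decision and Control*, 2010.

[19] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, no. 1, 2008.

[20] V. F. Sokolov, "Adaptive suboptimal control of a linear system with bounded disturbances," *Syst. Control Lett.*, vol. 6, 1985.

[21] L. Guo, "On critical stability of discrete-time adaptive nonlinear control," *IEEE Trans. Autom. Control*, vol. 42, no. 11, 1997.

[22] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, 2000.

[23] M. Krstic, I. Kanellakopoulos, and P. V. Kokotovic, *Nonlinear and Adaptive Control Design*. Wiley, 1995.
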